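# A Moment Proof of the Threshold Theorems for Complex FastICA with the Huber M-Estimator Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao and Douglas state a local stability condition for complex circular FastICA that requires two quantities to have opposite signs. For the Huber cost, their main theorems say that each quantity is nonzero at some threshold unless the squared source amplitude is exponentially distributed. We prove both theorems by integrating against powers of the threshold: if either quantity vanishes identically, then the $k$th moment of the squared amplitude is $k!$. The proof uses no density, differentiation or differential equation, and it covers every amplitude distribution, including discrete ones. A separate argument shows that, for a unit-power source with non-exponential squared amplitude, a single distribution-dependent threshold gives the two quantities opposite signs.

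## 1 Introduction

The data in a noise-free complex blind source separation problem are samples of

$$\mathbf{x}=\mathbf{A}\mathbf{s}, \tag{1}$$

where $\mathbf{A}$ is an unknown invertible matrix and the entries $s_i$ of $\mathbf{s}$ are independent sources. The task is to recover the sources up to order and scale. For circular sources, the FastICA algorithm of Bingham and Hyvärinen [1] does this by seeking extrema of a contrast function. Whether a given contrast works depends on the source distribution.

One remedy is a contrast with an adjustable threshold. Mathis and Douglas [2] studied threshold nonlinearities for the natural gradient algorithm. Chao and Douglas introduced Huber's cost [3] into real-valued FastICA [4] and then into the complex algorithm [5]. The two theorems of [5] assert that neither factor in their stability condition vanishes at all thresholds, unless $|s_i|^2$ is exponential. The proofs differentiate each factor twice, which for the first theorem gives a differential equation for the density of $|s_i|^2$. They assume a smooth density, so as written they do not cover the QAM sources used in that paper.

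The closest other result that we know comes from Stein's method. Betsch and Ebner [6] characterize a large class of distributions by fixed-point identities. The Rayleigh case implies the first theorem of [5] for finite-power sources with no atom at zero, as explained in Section 4.

In this paper, we integrate over the threshold. Three integrals of polynomials then give both theorems for arbitrary distributions. The general ideas are classical: moments can be recovered by integrating truncated moments, and the recursion that we reach is the exponential Stein identity $E\{\phi(u)\}=E\{\phi'(u)\}$ (see, e.g., [7]) for $\phi(u)=u^k$. Our contribution is to apply them to the Huber cost. We also prove that one threshold satisfies the full sign condition, which, as noted in [5], the two theorems do not ensure.

## 2 Complex Circular FastICA and Its Stability Condition

Let $\mathbf{v}$ be the whitened mixture and let $y=\mathbf{w}^T\mathbf{v}$ with $\|\mathbf{w}\|=1$. For a cost $G$ with derivative $g$, one step of the algorithm in [1] computes

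$$\widetilde{\mathbf{w}}=E\{y\,g(|y|^2)\mathbf{v}^*\}-E\{g(|y|^2)+|y|^2g'(|y|^2)\}\mathbf{w} \tag{2}$$

and rescales the result to unit length.

Write $u=|s_i|^2$ for the squared amplitude of the source to be extracted, and let $n$ be a circular Gaussian variable of unit variance. Throughout, *exponential* means having the density $e^{-u}$ on $[0,\infty)$. This is the distribution of $|n|^2$, and its $k$th moment is $k!$. Following [5], define

$$f_1=2E\{g(u)+ug'(u)-ug(u)\},\qquad f_2=2E\{G(u)\}-2E\{G(|n|^2)\}. \tag{3}$$

The condition given in [5] for local stability at a separating solution is

$$f_1f_2<0. \tag{4}$$

Our results concern the quantities (3) and the inequality (4). We neither use nor re-derive the relation between (4) and the behavior of the iteration.

## 3 The Huber M-Estimator Cost Function

Put $r=\sqrt u$. For a threshold $\theta>0$, the cost and nonlinearities of [5] are

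$$\big(G(u),\,g(u),\,g'(u)\big)=\begin{cases}\left(\dfrac{r^2}{2},\ \dfrac12,\ 0\right) & r<\theta\\[3mm] \left(\theta r-\dfrac{\theta^2}{2},\ \dfrac{\theta}{2r},\ -\dfrac{\theta}{4r^3}\right) & r\ge\theta.\end{cases} \tag{5}$$

The quantities in (3) thus become functions $f_1(\theta)$ and $f_2(\theta)$. With $x_+=\max(x,0)$, substitution gives

$$2ug(u)=u-r(r-\theta)_+, \tag{6}$$

$$2g(u)+2ug'(u)=1-\Big(1-\frac{\theta}{2r}\Big)1_{r\ge\theta}, \tag{7}$$

$$2G(u)=u-(r-\theta)_+^2. \tag{8}$$

In each line the subtracted term is nonnegative, and it is zero when $r<\theta$, including when $r=0$.

## 4 On the Existence of Suitable Thresholds for the Huber Cost

The first two statements are Theorems 1 and 2 of [5]. All proofs are in the Appendix.

**Theorem 1:** *Let $u\ge0$ be any random variable that is not exponential, and let $g$ and $g'$ be given by (5). Then, for some $\theta>0$,*

$$E\{g(u)\}+E\{ug'(u)\}-E\{ug(u)\}\ne0. \tag{9}$$

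**Theorem 2:** *Let $u\ge0$ be any random variable that is not exponential, and let $G$ be given by (5). Then, for some $\theta>0$,*

$$E\{G(u)\}-E\{G(|n|^2)\}\ne0. \tag{10}$$

No density or moment assumption is made, and an infinite value counts as nonzero. For the unit-power sources of FastICA, $E\{u\}=1$ and both expressions are finite.

Apart from the basic theorems of integration, the proofs use one textbook fact [8, Sect. 30]: two distributions coincide if their moment generating functions are finite and equal near zero. In particular,

$$u\ge 0\ \text{ and }\ E\{u^k\}=k!\ \text{ for all }k\ge1\quad\Longrightarrow\quad u\text{ is exponential}, \tag{11}$$

because these moments give $E\{e^{tu}\}=\sum_{k\ge0}t^k=1/(1-t)$ for $|t|<1$.

The simplification is greatest for Theorem 1. The differentiation in [5] adapts readily to general distributions in the case of Theorem 2, but for Theorem 1 it produces the derivative of the source density. To use [6] instead, one rewrites (3), for $r>0$ and $E\{u\}<\infty$, as

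$$2f_1(\theta)=P(r<\theta)-E\{(2r-1/r)\min(r,\theta)\}$$

and applies the Weibull characterization with shape 2 and scale 1 [6, Cor. 5.6 and Ex. 5.11]. That result rests on a Stein lemma for a special class of test functions, on the solutions of the Stein equation, and on regularity conditions for the target density. The proof below replaces these steps with the two integrals in (14).

Theorems 1 and 2 may produce different thresholds, and they say nothing about signs. The next result, for which we know no earlier source, addresses both points. It is not used in proving the first two.

**Theorem 3:** *Let $u\ge0$ satisfy $E\{u\}=1$ and not be exponential. For the cost (5), $|f_2|$ attains its maximum over $(0,\infty)$, and every maximizer $\theta$ satisfies*

$$f_1(\theta)f_2(\theta)\le-f_2(\theta)^2<0. \tag{12}$$

Thus (4) holds at any threshold that best distinguishes the source from a Gaussian. Such a threshold depends on the source distribution.

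## 5 Example

Consider a constant-modulus source such as unit-power 4-QAM, for which $u=1$. From (5), $f_1(\theta)=-\theta/2$ for $\theta\le1$ and $f_1(\theta)=0$ for $\theta>1$. Here there is no density, and $f_1$ is discontinuous. Integration is unaffected, and the case $k=2$ of our calculation reads

$$\int_0^\infty 6\theta f_1(\theta)\,d\theta=-1=E\{u^2\}-2E\{u\},$$

which is the kurtosis of 4-QAM. For $\theta>1$ we also have $f_2(\theta)=E\{(|n|-\theta)_+^2\}>0$. A threshold satisfying (10) can therefore fail (9), so some selection rule, such as the one in Theorem 3, is needed to obtain (4).

## 6 Conclusions

For a unit-power source, integrating the two Huber stability factors against powers of the threshold produces the moments of the squared amplitude. This proves both threshold theorems of Chao and Douglas with no smoothness assumption. When the squared amplitude is not exponential, any threshold maximizing $|f_2|$ also satisfies their full sign condition.

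## 7 Appendix

For integers $k\ge2$, put $w_k(\theta)=(2k-1)(2k-2)\,\theta^{2k-3}$.

**Proof of Theorem 1:** Suppose that $f_1(\theta)=0$ for all $\theta>0$, so that (6) and (7) have equal expectations. As $\theta\to\infty$, (6) increases to $u$ and (7) increases to $1$. Both are nonnegative, so $E\{u\}=1$. Hence, for all $\theta>0$,

$$E\{r(r-\theta)_+\}=E\Big\{\Big(1-\frac{\theta}{2r}\Big)1_{r\ge\theta}\Big\}. \tag{13}$$

Multiply by $w_k(\theta)$ and integrate over $\theta>0$. The integrands are nonnegative, so Tonelli's theorem lets us integrate inside the expectations, whether or not the results are finite. Since

$$\int_0^r r(r-\theta)\,w_k(\theta)\,d\theta=u^k,\qquad \int_0^r\Big(1-\frac{\theta}{2r}\Big)w_k(\theta)\,d\theta=k\,u^{k-1}, \tag{14}$$

we obtain $E\{u^k\}=kE\{u^{k-1}\}$ for all $k\ge2$. By induction, $E\{u^k\}=k!$, and $u$ is exponential by (11). ∎

**Proof of Theorem 2:** Suppose that $f_2(\theta)=0$ for all $\theta>0$. The expression (8) is nonnegative and increases to $u$ as $\theta\to\infty$, so $E\{u\}=E\{|n|^2\}=1$. Hence $E\{(r-\theta)_+^2\}=E\{(|n|-\theta)_+^2\}$ for all $\theta>0$. Integrate against $w_k$ as before. Since

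$$\int_0^r(r-\theta)^2\,w_k(\theta)\,d\theta=\frac{u^k}{k}, \tag{15}$$

we obtain $E\{u^k\}=E\{|n|^{2k}\}=k!$ for all $k\ge2$, and $u$ is exponential by (11). ∎

This completes the proof of the two theorems of [5]. The rest of the Appendix concerns only the additional result.

**Proof of Theorem 3:** We express $f_1$ in terms of $f_2$ and then use the usual maximum principle argument for integro-differential operators.

Write $\Delta\{\phi(r)\}=E\{\phi(r)\}-E\{\phi(|n|)\}$. From (8), $E\{u\}=1$ and dominated convergence,

$$f_2(\theta)=-\Delta\{(r-\theta)_+^2\},\quad f_2'(\theta)=2\Delta\{(r-\theta)_+\},\quad f_2''(\theta)=-2\Delta\{1_{r\ge\theta}\}, \tag{16}$$

where $f_2''$ denotes the left derivative of $f_2'$.

For an exponential variable, $f_1(\theta)=2\int_0^\infty\big(ug(u)e^{-u}\big)'\,du=0$, because $ug(u)e^{-u}$ is continuous, piecewise smooth and zero at both ends. For the given $u$, we may therefore subtract the Gaussian expectation, and (6) and (7) give

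$$f_1(\theta)=\Delta\Big\{r(r-\theta)_+-\Big(1-\frac{\theta}{2r}\Big)1_{r\ge\theta}\Big\}. \tag{17}$$

With $x=(r-\theta)_+$, the expression in braces equals

$$x^2+\Big(\theta-\frac1{2\theta}\Big)x-\frac12\,1_{r\ge\theta}+\frac{3\theta}{2}\int_\theta^\infty\frac{x^2-(r-t)_+^2}{t^4}\,dt. \tag{18}$$

Indeed, both vanish for $r<\theta$. For $r\ge\theta$, we have $\int_\theta^r(r-t)^2t^{-4}\,dt=x^3/(3r\theta^3)$, so the last term of (18) is

$$\frac{x^2-x^3/r}{2\theta^2}=\frac{x^2}{2\theta r}=\frac{x}{2\theta}-\frac12+\frac{\theta}{2r}.$$

Then (18) reduces to $rx-1+\theta/(2r)$, as required.

The integrand in (18) lies between $0$ and $u/t^4$, so $\Delta$ passes under the integral. Combining (16)–(18) gives

$$f_1(\theta)+f_2(\theta)=\Big(\frac\theta2-\frac1{4\theta}\Big)f_2'(\theta)+\frac14f_2''(\theta)+\frac{3\theta}{2}\int_\theta^\infty\frac{f_2(t)-f_2(\theta)}{t^4}\,dt. \tag{19}$$

By (16), $f_2$ is continuous and tends to zero as $\theta\to0$ and as $\theta\to\infty$. By Theorem 2, it is not identically zero. Hence $|f_2|$ attains a positive maximum.

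Let $\theta$ be any maximizer and let $\sigma$ be the sign of $f_2(\theta)$. Then $\sigma f_2(t)\le\sigma f_2(\theta)$ for all $t>0$, and $f_2'(\theta)=0$. Also $\sigma f_2''(\theta)\le0$, since otherwise $\sigma f_2'$ would be negative just to the left of $\theta$, contradicting maximality. Multiplying (19) by $\sigma$ now gives $\sigma f_1(\theta)+|f_2(\theta)|\le0$. Multiplying this by $|f_2(\theta)|>0$ gives (12). ∎
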